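\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[numbers]{natbib}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\hA}{\hat{\mathcal A}_n}
\newcommand{\hR}{\hat{\mathcal R}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\pf}[1]{\par\medskip\noindent{\it #1}}
\newcommand{\fin}{\hfill$\Box$\par\medskip}

\title{\bf Sharp limits for the leave-one-out AUC of an uninformative functional marker in probability-based classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probability-based classification, PBC, scores a trajectory by the probability that, after a transformation of the distances, it lies closer to a positive trajectory than to a negative one. Its full-sample ROC curve estimator scores each participant against all the others. We determine how far this estimator can be from the truth when the marker is unrelated to the outcome. We assume that there are no tied distances, that the class proportions stay away from zero, and that the transformation is either fixed or fitted by maximizing the area under the generalized ROC curve. Then, uniformly over the law of the trajectories, the estimated AUC lies asymptotically between $1/4$ and $3/4$, and the estimated ROC curve lies within $1/2$ of the diagonal. These constants cannot be improved. For untransformed distances they are limits in probability under explicit laws that change with the sample size $n$. For the fitted transformation they are approached with probability bounded away from zero. We deduce that the known consistency theorem for PBC has no uniform version. For untransformed distances and trajectories of any fixed finite dimension, the worst-case bias of the AUC of an uninformative marker has exact order $n^{-1/3}$.
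\end{abstract}
\noindent{\it Keywords: Area under the curve; Functional data; Leave-one-out; Overfitting; ROC curve.}

\section{Introduction}
Many biomedical markers are recorded as curves. Before a receiver operating characteristic, ROC, curve can be drawn for such a marker, each trajectory has to be turned into a number. This score is usually learned from data. Since participants are scarce, it is tempting to use the same ones for learning the score and for estimating its area under the curve, AUC.

Mart\'inez-Camblor \cite{camblor} recently proposed a score of this kind, called probability-based classification, PBC. The distances from a trajectory to the positive and to the negative trajectories are compared through a Mann--Whitney statistic, possibly after a transformation fitted with the generalized ROC, gROC, curve \cite{groc,gauc}. His full-sample estimator scores each participant against all the others and pools the scores. Theorem 1 of \cite{camblor} states that it is consistent for a fixed pair of populations with a smooth ROC curve. The proof uses the continuity of the distribution of the population score, so it does not cover a marker unrelated to the outcome. The author warns that the estimator may overfit, and turns to a training-testing split. In his cardiotoxicity data the two approaches give AUCs of 0.60 and 0.54. The possible size of the overfitting is left open.

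Pooling leave-one-out scores is a known source of bias. Parker et al.\ \cite{parker} and Airola et al.\ \cite{airola} documented pessimistic AUCs in experiments with weak signals, and leave-pair-out procedures were developed in response \cite{airola,montoya}. Austin et al.\ \cite{austin} stressed that the class counts of the training set reveal the omitted label, so that artificial scores reach an AUC of 0 or 1 on any data. They proposed rebalancing the training sets, and reported that recentring the predictions instead can be optimistic. Pahikkala et al.\ \cite{pahikkala} bounded the null distribution of the leave-pair-out AUC over all learning algorithms. These works do not settle the case of PBC, whose score is already adjusted for the class counts: with a fixed transformation and an uninformative marker, it has mean exactly $1/2$ whatever the label of the participant.

Here, we find the exact worst case for an uninformative marker, assuming untied distances and class proportions bounded away from zero. The full-sample AUC can tend to $3/4$ with no fitted parameter at all, and it can tend to $1/4$. Asymptotically, it cannot leave the interval between these values. The bound also covers transformations fitted by maximizing the Mann--Whitney statistic over any label-free family, provided that the scores themselves tend to their true value $1/2$. The extreme values need trajectories whose complexity grows with the sample size $n$. In fixed dimension, and with untransformed distances, the worst bias has order $n^{-1/3}$. We know of no earlier non-trivial sharp bounds of this kind for a pooled leave-one-out AUC.

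Section 2 describes the criterion and its estimator. Section 3 states the general bounds, and Section 4 gives the models that attain them. Section 5 deals with fixed laws and finite-dimensional markers, and Section 6 contains our conclusions. The proofs are collected in the Appendix.

\section{Classification based on distances}
\subsection{The PBC criterion}
Trajectories are elements of $L^2(T)$, with $T$ a compact interval, and $d(f,g)=\int_T(f(t)-g(t))^2dt$. Let $g_P$ and $g_N$ be independent trajectories from the positive and the negative populations. Given transformations $h_f$, the score proposed in \cite{camblor} is
$$p_f=\PP\{h_f(d(f,g_P))<h_f(d(f,g_N))\}.$$
We write $\mathcal R$ for its ROC curve.

\subsection{The full-sample estimator}
Let $f_1,\dots,f_n$ be the pooled sample of $n_0$ negative and $n_1$ positive trajectories, listed in random order, and let $y\in\{0,1\}^n$ be their labels. The following assumption is in force throughout the paper.

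\head{Standing assumption.} For a fixed $\kappa>0$, we have $n_0,n_1\ge\kappa n$. Almost surely, for each $i$, the $n-1$ distances $d(f_i,f_j)$, $j\ne i$, are distinct, and remain so after transformation.
\par\medskip

A transformation matters only through the {\it ranking} of the other units that it induces, which is a bijection $r:\{1,\dots,n\}\setminus\{i\}\to\{1,\dots,n-1\}$. Let $M(r)$ be the proportion of pairs of a positive unit $k\neq i$ and a negative unit $j\ne i$ for which $r(k)<r(j)$. We consider the scores
\begin{equation}\label{score}
\hat p_i=\max_{r\in\Pi_i}M(r),
\end{equation}
where $\Pi_i$ is a non-empty family of rankings. It may depend on all the trajectories, but not on the labels. There are two main cases.

{\it i) Fixed transformation.} Each $\Pi_i$ contains one ranking. When it is the ranking by distance, we call the scores {\it plain}.

{\it ii) gROC transformation.} List the other units by increasing distance from $f_i$. A ranking is {\it two-tailed} if, for every $k$, its first $k$ units form the complement of an interval of this list. It is of {\it interval type} if they always form an interval. We take the gROC step of \cite{camblor} to mean maximizing the empirical AUC over nested subsets of one of these forms (see \cite{gauc}). Thus $\Pi_i$ consists of all two-tailed rankings, of all rankings of interval type, or of both. Our results hold for each of the three choices.

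Let $\hat F_0$ and $\hat F_1$ be the empirical distribution functions of the scores of the negative and the positive units, and let $\hat F_0^{-1}(q)=\inf\{s:\hat F_0(s)>q\}$. The full-sample estimators are
$$\hR(p)=1-\hat F_1(\hat F_0^{-1}(1-p)),\qquad
\hA=\int_0^1\hR(p)\,dp=\frac1{n_0n_1}\sum_{i,j}y_i(1-y_j)\one\{\hat p_i>\hat p_j\}.$$
The first one is denoted by $\hat{\mathcal R}_{n,\bullet}$ in \cite{camblor}.

We call the marker {\it uninformative} if, given the trajectories, $y$ is uniform among the vectors with $n_1$ ones. This holds when the two populations have the same law. In that case every rule has sensitivity equal to one minus its specificity on new participants, so the correct ROC curve is the diagonal.

\section{Asymptotic bounds}
For an uninformative marker, we measure the error of the individual scores by
$$\varepsilon_n=\frac1n\sum_{i=1}^n\EE|\hat p_i-1/2|.$$
In cases {\it i)} and {\it ii)}, $|\hat p_i-1/2|$ is at most twice a two-sample Kolmogorov--Smirnov statistic, computed from the transformed distances in {\it i)} and from the original distances in {\it ii)}. Hence $\varepsilon_n=O(n^{-1/2})$, uniformly over the law of the trajectories.

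\head{Theorem 1.} Suppose that the marker is uninformative and that $\varepsilon_n\to0$. The law of the trajectories and the families $\Pi_i$ may change arbitrarily with $n$. Then, for every $\epsilon>0$,
$$\PP\Big\{\frac14-\epsilon\le\hA\le\frac34+\epsilon\Big\}\longrightarrow1
\quad\text{and}\quad
\PP\Big\{\sup_{p\in[0,1]}|\hR(p)-p|\le\frac12+\epsilon\Big\}\longrightarrow1.$$
In particular, for fixed and for gROC transformations, both limits hold uniformly over all laws satisfying the standing assumption.\fin

The constants have the following origin. The label of a unit affects its score by an amount of order $1/n$, so it can only decide comparisons between nearly equal scores. We show that two units with nearly equal scores must typically use nearly the same ranking. Among such units, the positives are favoured when the units place each other, on average, in the far half of their common ranking. A counting argument shows that at most one half of all pairs can be of this kind. The other pairs are at best fair, which gives $\frac12\cdot1+\frac12\cdot\frac12=\frac34$.

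\head{Remark 1.} Ties have to be excluded, even if they receive half credit in $M(r)$. Let a trajectory be zero with probability $q\in(0,1)$, and otherwise uniform on an orthonormal system of size $N$, with $N/n\to\infty$. Let $k_0$ and $k_1$ count the zero trajectories in the two classes. A non-zero trajectory that is not repeated has $2\hat p_i-1$ equal to $k_1/(n_1-1)-k_0/n_0$ if it is positive, and to $k_1/n_1-k_0/(n_0-1)$ if it is negative. Therefore $\hA\ge(1-q)^2-o_P(1)$, which can be arbitrarily close to 1.

\section{Extremal models}
In this section $N=N_n$ is any sequence of integers with $N/n\to\infty$, and the random ingredients of each model are independent. For a slot $m\in\{1,\dots,N\}$ and a width $w\in[1/(2N),1/N]$, define the standardized spike
$$\phi_{m,w}(t)=\frac{\one\{0\le t-(m-1)/N\le w\}-w}{\sqrt{w(1-w)}},\qquad t\in[0,1],$$
extended by zero outside $[0,1]$. It has mean zero and norm one. In all the models, $m$ is uniform on $\{1,\dots,N\}$.

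\head{Model A.} Each trajectory is a spike of random polarity, $f=s\,\phi_{m,w}$ on $T=[0,1]$. Here $s$ is a fair sign and $w$ is uniform on $[1/(2N),1/N]$.

\head{Model B.} Each trajectory is a wave, $f(t)=\sin\omega+\sqrt2\cos\omega\,\cos(\pi mt)$ on $T=[0,1]$. Here $\omega$ is uniform on $[-1/2,1/2]$.

\head{Model C.} Each trajectory is a double spike on $T=[0,4]$. Let $\tau$ be uniform on $[0,1)$. Define the type $c=\lfloor2\tau\rfloor$ and the width $w=(1+2\tau-c)/(2N)$, and put $f(t)=\{\phi_{m,w}(t-c)+\phi_{m,w}(t-2)\}/\sqrt2$. Model C$'$ is obtained by adding $10\,c\,\one\{t>3\}$.
\par\medskip

None of these models produces tied distances (see the inner products in the Appendix).

\head{Theorem 2.} Consider the plain scores. If both populations follow Model A, then $\hA\to3/4$ in probability. If both follow Model B, then $\hA\to1/4$ in probability. In both cases, $\sup_p|\hR(p)-p|\to1/2$ in probability.\fin

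In Model A the estimated ROC curve tends to $1/2$ on $(0,1/2)$ and to 1 on $(1/2,1)$. A useless marker thus appears to detect half of the positives with almost perfect specificity.

\head{Remark 2.} The rebalancing proposed in \cite{austin} does not remove this effect. Suppose that $n_0=n_1$, and that each unit is scored after also deleting one unit of the opposite class, chosen uniformly and independently. In Model A the resulting AUC tends in probability to $65/96\approx0.68$. This is proved together with Theorem 2.
\par\medskip

Theorem 1 of \cite{camblor} requires consistently estimated transformations and an ROC curve with two continuous bounded derivatives. Next, we show that no uniform statement follows from these conditions, and hence no rate that depends only on them.

\head{Corollary 1.} Let $h_f$ be the identity. Let the negative population follow Model B, and let the positive one follow Model B with $\omega$ drawn from the density $1+\omega/n^2$. Then $p_f$ has a continuous distribution in both populations and $\mathcal R(p)=p+p(1-p)/(2n^2)$, but
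$$\sup_{p\in[0,1]}|\hR(p)-\mathcal R(p)|\longrightarrow1/2\quad\text{in probability.}$$
\fin

The constants in our Theorem 1 are also optimal for the gROC transformation.

\head{Theorem 3.} Consider the gROC scores, fix $\epsilon\in(0,1)$, and let $E_n$ be the event that $|\hA-3/4|\le\epsilon$ and $\sup_p|\hR(p)-p|\ge1/2-\epsilon$.
\begin{itemize}
\item[(a)] If both populations follow Model C, then $\liminf_n\PP(E_n)>0$.
\item[(b)] There are positive populations at total variation distance $O(n^{-1/2})$ from Model C for which, with negatives from Model C, $\liminf_n\PP(E_n)\ge1-\epsilon$.
\end{itemize}
The same holds for Model C$'$, with $1/4$ in place of $3/4$.\fin

In (b), no score whatever has a true AUC above $1/2+O(n^{-1/2})$. The constant in the $O(\cdot)$ term depends on $\epsilon$ and $\kappa$.

\section{Fixed laws and finite-dimensional markers}
The models of Section 4 change with $n$. For the plain scores this is unavoidable, and so is the growth of their dimension. However, a bias much larger than $n^{-1/2}$ already appears for one fixed law in dimension one.

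\head{Model D.} Each trajectory is constant on $[0,1]$, with value $\sum_{k\ge1}\beta_k4^{-k}$, where the $\beta_k\in\{0,1\}$ are independent fair digits.

\head{Theorem 4.} Consider the plain scores, and let both populations have the same law.
\begin{itemize}
\item[(a)] If this law does not depend on $n$, then $\hA\to1/2$ in probability.
\item[(b)] If it is carried by a subspace of dimension $D$, then
$$|\EE\hA-1/2|+\EE(\hA-1/2)^2\le C_{\kappa,D}\,n^{-1/3},$$
where $C_{\kappa,D}$ depends only on $\kappa$ and $D$.
\item[(c)] In Model D, $\EE\hA\le1/2-n^{-1/3}/200+O(n^{-1/2})$.
\end{itemize}
Therefore, the worst-case bias has exact order $n^{-1/3}$ in every fixed dimension.\fin

\section{Conclusions}
The concern about overfitting raised in \cite{camblor} is justified, and it does not depend on fitting the transformation. Each plain score of an uninformative marker is unbiased and has error of order $n^{-1/2}$, yet the pooled AUC can tend to $3/4$. Under our assumptions, fitting the gROC transformation does not widen the worst-case range. The training-testing split of \cite{camblor} avoids the problem because it compares scores computed from the same reference sample. A permutation test that recomputes all the scores is also valid.

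Our results describe worst cases, and we do not claim that they explain the figures reported for the cardiotoxicity data. Two questions remain open. The first is the correct dependence on $D$ in Theorem 4(b), for which our proof gives an exponential constant. The second is whether, for gROC scores and an exactly uninformative marker, $3/4$ can be a limit in probability.

\section*{Appendix}
We write $C$ for constants that depend only on $\kappa$, and take $n$ large. The marker is uninformative unless stated otherwise. Conditioning on $y$ always includes conditioning on the trajectories.

\subsection*{Notation and four lemmas}
Represent $r\in\Pi_i$ by the vector $u\in\mathbb R^n$ with $u(j)=1/2-r(j)/n$ for $j\ne i$, and $u(i)=0$. Its coordinates lie in $[-1/2,1/2]$ and sum to zero. Let $U_i$ be the set of these vectors, and put
$$W_i(y)=\max_{u\in U_i}\ip uy,\qquad W_{ij}=W_i-W_j,\qquad S_i=\frac{n_0n_1}{n}\Big(\hat p_i-\frac12\Big).$$
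Let $u_i$ be a maximizer at the observed $y$, chosen by a fixed rule. If $m_0$ and $m_1$ are the class sizes without unit $i$, the rank-sum formula gives $M(r)=1/2+n\ip uy/(m_0m_1)$. Hence
\begin{equation}\label{SW}
S_i-W_i=\frac{W_i}{n_{y_i}-1}=\frac{S_i}{n_{y_i}},\qquad
|S_i-W_i|\le|\hat p_i-1/2|\le\frac12,\qquad |W_i|\le n|\hat p_i-1/2|.
\end{equation}
Put $\bar y=n_1/n$, $z_j=y_j-\bar y$ and $\rho(u,v)=n^{-1}\sum_j|u(j)-v(j)|$.

Given $y$, draw independently two uniform units $I,J$, a uniform positive unit $a$ and a uniform negative unit $b$. The conditional laws of $a$ and $b$ are at most $1/\kappa$ times the uniform law. We use this without comment to transfer bounds from $I,J$ to $a,b$. Let $y'$ be $y$ with the labels of $a$ and $b$ exchanged. Then
\begin{equation}\label{swap}
(y',b,a)\ \text{has the same law as}\ (y,a,b),\ \text{given the trajectories.}
\end{equation}
This symmetry underlies the leave-pair-out analysis in \cite{pahikkala}. The exchange alters each $W_i$ by at most 1, and each of $W_a,W_b$ by at most $1/2$.

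We also need several exchanges at once. For a fixed $K$, draw distinct positive units $a_1,\dots,a_K$ and distinct negative units $b_1,\dots,b_K$ uniformly, together with independent fair $\xi_1,\dots,\xi_K\in\{0,1\}$. Let $y^*$ be $y$ with the labels of $a_k$ and $b_k$ exchanged whenever $\xi_k=1$. Given the unordered pairs $\{a_k,b_k\}$ and the labels outside them, $y$ and $y^*$ are independent and uniform on the $2^K$ compatible labelings. Define
$$\Delta_i=W_i(y')-\ip{u_i}{y'}\ge0,\qquad\Delta_i^*=W_i(y^*)-\ip{u_i}{y^*}\ge0.$$
The first lemma says that the maximum in \eqref{score} is locally almost linear. It is in the spirit of results on functions with low-complexity gradients \cite{eldan}.

\head{Lemma 1.} $\EE\Delta_I^*\le CK\varepsilon_n$ and $\EE(\Delta_I+\Delta_a+\Delta_b)\le C\varepsilon_n$.

\pf{Proof.} Since $u_i$ sums to zero, $\EE[u_i(a)\mid y]=W_i/n_1$ and $\EE[u_i(b)\mid y]=-W_i/n_0$. The vectors $y$, $y'$ and $y^*$ have the same law. So, for fixed $i$,
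$$\EE\Delta_i=\EE\ip{u_i}{y-y'}=\Big(\frac1{n_0}+\frac1{n_1}\Big)\EE W_i,\qquad \EE\Delta_i^*=\frac K2\,\EE\Delta_i.$$
Moreover, $\Delta_a+\Delta_b=(W_a+W_b)(y')-(W_a+W_b)(y)-u_a(b)+u_b(a)$. By \eqref{swap}, its mean is $\EE[W_a/n_0+W_b/n_1]$. The last bound in \eqref{SW} completes the proof.\fin

\head{Lemma 2.} If $\varepsilon_n\to0$, then $\EE[\rho(u_I,u_J)\one\{|W_{IJ}(y)|\le L\}]\to0$ for every fixed $L$.

\pf{Proof.} Write $\rho=\rho(u_I,u_J)\le1$, and fix $\delta>0$ and $K$. Condition on the trajectories, on $I,J$, on the pairs $\{a_k,b_k\}$ and on the labels outside them. Let $\alpha$ and $\beta$ be the conditional probabilities of $\{\rho>\delta\}$ and of $\{|W_{IJ}(y)|\le L\}$. Since $y^*$ is a conditionally independent copy of $y$,
\begin{equation}\label{cs}
\PP\{\rho>\delta,\,|W_{IJ}(y)|\le L\}\le\EE\min(\alpha,\beta)\le(\EE\alpha\beta)^{1/2}
=\PP\{\rho>\delta,\,|W_{IJ}(y^*)|\le L\}^{1/2}.
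\end{equation}
With $v=u_I-u_J$,
$$W_{IJ}(y^*)=W_{IJ}(y)+\sum_{k=1}^K\xi_k\{v(b_k)-v(a_k)\}+\Delta_I^*-\Delta_J^*,$$
and the last two terms are $o_P(1)$ by Lemma 1.

Now condition instead on $(y,I,J)$, with $\rho>\delta$. At a cost of $CK^2/n$ in total variation, we may take the $(a_k,b_k)$ to be independent copies of $(a,b)$. Put $\mu=\EE|v(b)-v(a)|$. By the triangle inequality, $\EE|v(k)-v(l)|\le2\mu$ for two independent units $k,l$ of the same class, and hence also for two independent uniform units. As $v$ sums to zero, Jensen's inequality gives $\rho\le2\mu$. The summands are therefore bounded by 2 and have variance at least $\mu^2/4\ge\delta^2/16$. By the Berry--Esseen theorem, their sum falls in any given interval of length $2L+2$ with probability at most $C(L+1)/(\delta\sqrt K)$. Let $n\to\infty$ and then $K\to\infty$ in \eqref{cs}. Since $\delta$ is arbitrary, the lemma follows.\fin

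Given $y$, let $\Gamma_i$ be the larger of the Kolmogorov distances from the laws of $u_i(a)$ and of $u_i(b)$ to the uniform law on $[-1/2,1/2]$.

\head{Lemma 3.} If $\varepsilon_n\to0$, then $\EE\Gamma_I\to0$.

\pf{Proof.} Fix the trajectories. Couple $y$ with a vector $\tilde y$ of independent Bernoulli$(\bar y)$ variables so that $\EE\sum_j|y_j-\tilde y_j|\le\sqrt n$: draw a binomial total, and change the required number of labels at random. Put $\tilde z_j=\tilde y_j-\bar y$, and let $\sigma_j$ be independent fair signs. For a 1-Lipschitz function $\varphi$ with $|\varphi|\le1$, taking maxima over $u\in U_i$,
$$\EE\max\sum_j\tilde z_j\varphi(u(j))\le\EE\max\sum_j\sigma_j\varphi(u(j))\le\EE\max\ip u\sigma
\le\frac1\kappa\EE\max\ip u{\tilde z}\le\frac{\EE W_i+\sqrt n}\kappa.$$
The second inequality is the Rademacher contraction principle \cite[Lemma 26.9]{ssbd}. The first and the third hold coordinate by coordinate, because among centred laws on an interval, the law on the endpoints maximizes the mean of every convex function.

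For any numbers $X_u$ and any fixed $u_0$, we have $\max|X_u|\le\max X_u+\max(-X_u)+|X_{u_0}|$. Applying the previous display to $\pm\varphi$, returning to $y$ and averaging gives
$$\EE\Big|\frac1n\sum_jz_j\varphi(u_I(j))\Big|\le C(\varepsilon_n+n^{-1/2}).$$
Fix a small $\eta>0$, and use $\varphi_k(x)=\min\{\eta,(k\eta-x)_+\}$ for the integers $|k|\le1/\eta$. If $(k-1)\eta\le t\le k\eta$, then $\varphi_k(x)/\eta$ and $\one\{x\le t\}$ differ at no more than $\eta n+2$ coordinates $x$ of $u_I$. Thus
$$\EE\sup_t\Big|\frac1n\sum_jz_j\one\{u_I(j)\le t\}\Big|\le\eta+\frac2n+\frac C{\eta^2}(\varepsilon_n+n^{-1/2}).$$
Finally, $\Gamma_I$ is at most $2/n$ plus $1/\kappa$ times this supremum.\fin

\head{Lemma 4.} For $0<\eta\le1/10$,
$$\PP\{\rho(u_a,u_b)\le\eta^3,\ u_a(b)+u_b(a)\le5\eta\mid y\}\le\frac12+C\eta+\PP\{\Gamma_a>\eta\mid y\}.$$
The same holds with every $u_i$ replaced by $-u_i$.

\pf{Proof.} All probabilities are conditional on $y$. If each unit $i$ with $\Gamma_i\le\eta$ satisfies $\PP\{\rho(u_i,u_b)\le\eta^3\}\le1/2$, the bound is immediate. Otherwise, take a unit $i$ with $\Gamma_i\le\eta$ for which this fails, and put $v=u_i$.

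Let $V_k=\{j:\rho(u_j,v)\le k\eta^3\}$. For some $1\le k\le\lceil1/\eta\rceil$, the probability that $a$ or $b$ belongs to $V_{k+1}\setminus V_k$ is at most $2\eta$. Put $V=V_k$, $\alpha=\PP\{a\in V\}$ and $\beta=\PP\{b\in V\}>1/2$. Pairs with $\rho(u_a,u_b)\le\eta^3$ and exactly one member in $V$ have probability at most $2\eta$. Pairs with no member in $V$ have probability $(1-\alpha)(1-\beta)$.

For $j\in V$ we have $\rho(u_j,v)\le2\eta^2$. By Markov's inequality, each of $|u_j(a)-v(a)|$ and $|u_j(b)-v(b)|$ exceeds $\eta$ with probability at most $C\eta$. So the pairs with both members in $V$ contribute at most
$$\PP\{a,b\in V,\ v(a)+v(b)\le7\eta\}+C\eta.$$
Since $\Gamma_i\le\eta$, we have $\PP\{a\in V,\,v(a)+1/2+\eta\le x\}\le\min(\alpha,x_+)$ for all $x$, and likewise for $b$ with $\beta$. By independence and stochastic ordering, the displayed probability is at most the area of $\{(s,t)\in[0,\alpha]\times[0,\beta]:s+t\le1+9\eta\}$. Up to $C\eta$, the total is therefore at most
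$$\alpha\beta-\frac{(\alpha+\beta-1)_+^2}2+(1-\alpha)(1-\beta)
=\frac12+2\Big(\alpha-\frac12\Big)\Big(\beta-\frac12\Big)-\frac{(\alpha+\beta-1)_+^2}2\le\frac12.$$
The last step is clear if $\alpha\le1/2$, and otherwise it is the inequality between the arithmetic and geometric means. The proof for $-u_i$ is identical.\fin

\subsection*{The general bounds}
\pf{Proof of Theorem 1.} We use \eqref{swap} as an exchangeable pair, as in Stein's method for concentration \cite{chatterjee}. Fix $0<\eta\le1/10$. Let $\varphi$ equal 0 on $(-\infty,-2\eta]$, equal 1 on $[-\eta,\infty)$, and be linear in between. First,
\begin{equation}\label{stable}
\EE|\varphi(W_{IJ}(y'))-\varphi(W_{IJ}(y))|\longrightarrow0.
\end{equation}
Indeed, the difference vanishes unless $|W_{IJ}(y)|\le3$. It is at most $(|v(a)|+|v(b)|+\Delta_I+\Delta_J)/\eta$, where $v=u_I-u_J$. Given $(y,I,J)$, the mean of $|v(a)|+|v(b)|$ is at most $\rho(u_I,u_J)/\kappa$. So \eqref{stable} follows from Lemmas 1 and 2.

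{\it The AUC.} Put $B(y)=\EE[\varphi(W_{ab})\mid y]$ and $\psi=(B-3/4)_+$. By \eqref{SW}, $\hA\le B+o_P(1)$. In the average defining $B$, the pairs that involve an exchanged unit have weight $O(1/n)$. Hence \eqref{stable} gives $\EE|\psi(y')-\psi(y)|\to0$. With $G=W_{ab}(y)$ and $G'=W_{ba}(y')$, property \eqref{swap} yields
$$2\EE[\psi B]=\EE[\psi(y)\varphi(G)]+\EE[\psi(y')\varphi(G')]=\EE[\psi(y)\{\varphi(G)+\varphi(G')\}]+o(1).$$
Also,
\begin{equation}\label{GG}
G+G'=-u_a(b)-u_b(a)+\Delta_b-\Delta_a,\qquad|G+G'|\le1.
\end{equation}
The sum $\varphi(G)+\varphi(G')$ is at most 2, and it exceeds 1 only if $G,G'>-2\eta$. In that case $|G|\le2$ and $u_a(b)+u_b(a)\le4\eta+\Delta_a+\Delta_b$. By Lemmas 1 and 2, the event of Lemma 4 then occurs, apart from a set of vanishing probability. Lemmas 3 and 4 give
$$2\EE[\psi B]\le\frac32\,\EE\psi+C\eta+o(1).$$
Since $\psi\cdot(B-3/4)=\psi^2$, we obtain $\limsup_n\EE(\hA-3/4)_+\le C\sqrt\eta$. Now let $\eta\to0$.

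{\it The ROC curve.} This time put
$$B=\EE[\varphi(W_{aI})+\varphi(W_{Ib})\mid y,I],\quad\psi=(B-3/2)_+,\quad G=W_{Ib}(y),\quad G'=W_{bI}(y').$$
As before, $\EE[\psi B]=\EE[\psi\{\varphi(G)+\varphi(G')\}]+o(1)$, with $\psi$ evaluated at $(y,I)$. Here
$$G+G'=-u_I(b)+\{u_I(a)-u_b(a)\}+\Delta_b-\Delta_I,\qquad|G+G'|\le3/2.$$
If $\varphi(G)+\varphi(G')>1$, then $|G|\le2$ and $G+G'>-4\eta$. On $\{|G|\le2\}$ the term in braces is $o_P(1)$, by Lemma 2. Thus $u_I(b)\le5\eta$, apart from a set of vanishing probability. Given $(y,I)$, this has probability at most $1/2+5\eta+\Gamma_I$. Therefore $\EE\psi^2\le C\eta+o(1)$. Using \eqref{SW} and letting $\eta\to0$,
\begin{equation}\label{youden}
\EE(Y_I-1/2)_+\longrightarrow0,\qquad\text{where }Y_i=\PP\{S_a\ge S_i\mid y\}-\PP\{S_b>S_i\mid y\}.
\end{equation}
List the units by decreasing score, with ties in any order. Let $Q_k$ be the true-positive rate minus the false-positive rate of the first $k$ units. If $i$ is the $k$-th unit, then $Q_k\le Y_i$. By \eqref{youden}, for each $\epsilon>0$ only $o_P(n)$ values of $k$ have $Q_k>1/2+\epsilon$. Since $|Q_{k+1}-Q_k|\le1/(\kappa n)$, it follows that $\max_kQ_k\le1/2+o_P(1)$.

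{\it The other direction.} Both arguments apply to $(-S_i,-W_i,-u_i)$, because they use only that the terms $\Delta$ are small, and not their sign. They give $1-\hA\le3/4+o_P(1)$ and $\min_kQ_k\ge-1/2-o_P(1)$. Finally, if negatives are listed first among ties, each value $\hR(p)-p$ is within $1/n_0$ of some $Q_k$.\fin

\subsection*{The extremal models}
Put $x=\sqrt{w/(1-w)}$, and define $x'$ from $w'$ in the same way. Direct integration gives
$$\ip{\phi_{m,w}}{\phi_{m',w'}}=-xx'\ \text{ if }m\ne m',\qquad\ip{\phi_{m,w}}{\phi_{m,w'}}=\min(x/x',x'/x).$$
In Model B, the inner product of two trajectories is $\sin\omega\sin\omega'$ if $m\ne m'$, and $\cos(\omega-\omega')$ otherwise. So tied distances have probability zero in all the models. Call a unit {\it isolated} if no other unit shares its value of $m$. Since $N/n\to\infty$, all but $o_P(n)$ units are isolated.

For a ranking $R$ of all the $n$ units, define
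$$v_R(j)=\frac{n+1-2R(j)}{2n},\qquad Z_k^R=\sum_{j:R(j)\le k}z_j,\qquad V(R)=\ip{v_R}z=\frac1n\sum_{k=1}^{n-1}Z_k^R.$$
Deleting unit $i$ from $R$ gives the vector $u$ with $u(j)=v_R(j)+\operatorname{sign}(R(j)-R(i))/(2n)$ for $j\ne i$. As $\ip uy=\ip uz$,
\begin{equation}\label{delete}
\big|\ip uy-V(R)+v_R(i)z_i\big|\le\frac1n\max_k|Z_k^R|.
\end{equation}

\pf{Proof of Theorem 2 and Remark 2.} In Model A, let $R$ rank the units by increasing $s_jx_j$, and write $v=v_R$ and $V=V(R)$. This ranking is independent of $y$. Hence $\max_k|Z_k^R|=O_P(\sqrt n)$, and $|V|\to\infty$ in probability by the asymptotic normality of the rank-sum statistic.

For an isolated unit $i$, we have $d(f_i,f_j)=2+2s_ix_is_jx_j$. So it uses $R$ if $s_i=1$, and the reversed ranking if $s_i=-1$. Each sign is carried by $n/2+O_P(\sqrt n)$ units, which gives $s_iv(i)=-|v(i)|+O_P(n^{-1/2})$. By \eqref{delete} and \eqref{SW}, uniformly over the isolated units,
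\begin{equation}\label{blocks}
S_i=s_iV+|v(i)|z_i+O_P(n^{-1/2}).
\end{equation}
Discard the $o_P(n)$ units that are not isolated or have $|v(i)|\le n^{-1/4}$. Recall that $z_i\ge\kappa$ for positives and $z_i\le-\kappa$ for negatives. With probability tending to one, the remaining units, listed by decreasing score, form four blocks: the positives with the sign of $V$, the negatives with that sign, the other positives, and the other negatives. Each block holds a fraction $1/2+o_P(1)$ of its class. Therefore $\hR$ tends to $1/2$ on $(0,1/2)$ and to 1 on $(1/2,1)$. Since $\hR$ is monotone, both claims for Model A follow.

In Model B, let $R$ rank by $\omega_j$, and put $s_i=\operatorname{sign}\omega_i$. Now $d(f_i,f_j)=2-2\sin\omega_i\sin\omega_j$ for isolated $i$, so \eqref{blocks} holds for $-S_i$. Within each sign the negatives come first, and $\hR$ tends to 0 on $(0,1/2)$ and to $1/2$ on $(1/2,1)$.

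For Remark 2, let $k(i)$ be the second deleted unit, so that $z_{k(i)}=-z_i$ and $|z_i|=1/2$. Deleting it adds a second sign term to $u(j)$. The computation behind \eqref{delete} shows that the scores of the isolated units are a common increasing affine function of
$$s_iV+z_i\{|v(i)|+s_iv(k(i))\}+O_P(n^{-1/2}).$$
For each label and sign, the empirical law of the term in braces tends to that of $U+U'$, where $U$ and $U'$ are independent and uniform on $[0,1/2]$ and $[-1/2,1/2]$. Within a sign, the proportion of correctly ordered pairs thus tends to
$$\PP\{U_1+U_2+U_1'+U_2'>0\}=1-\tfrac12\EE(1-U_1-U_2)^2=\tfrac{41}{48}.$$
Across signs it tends to $1/2$. The average of these two values is $65/96$.\fin

\pf{Proof of Corollary 1.} Let $f$ have angle $\omega\ne0$, and let $g$ follow Model B, with angle $\omega'$. If $F_f$ is the distribution function of $d(f,g)$, then $p_f=1/2-n^{-2}\EE[\omega'F_f(d(f,g))]$. Since $\cos1>\sin^2(1/2)$, the trajectories that share the value of $m$ with $f$ are closer to it than all the others. For them, $F_f(d(f,g))=L(\omega,\omega')/N$, where $L(\omega,\omega')$ is the length of $\{t\in[-1/2,1/2]:|t-\omega|\le|\omega'-\omega|\}$. For the others, it equals $1/N+(1-1/N)(1/2-\omega'\operatorname{sign}\omega)$. Hence
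$$n^2(p_f-1/2)=\frac{(1-1/N)^2}{12}\operatorname{sign}\omega-\frac1{N^2}\EE[\omega'L(\omega,\omega')].$$
Almost everywhere, $\partial L/\partial\omega=2\operatorname{sign}(\omega-\omega')\one\{|\omega-\omega'|<1/2-|\omega|\}$. So the last expectation has derivative $-2(1/2-|\omega|)^2$, and $p_f$ is strictly increasing in $\omega$. Its distribution is therefore continuous, and $\mathcal R(p)=\int_{1/2-p}^{1/2}(1+\omega/n^2)\,d\omega$, as stated. The law of the whole sample is within $1/n$ in total variation of its law in Theorem 2, which gives the limit.\fin

\pf{Proof of Theorem 3.} In Model C, an isolated unit $i$ has $d(f_i,f_j)=2+x_ix_j(1+\one\{c_i=c_j\})$. The ratio of any two values of $x$ is below 2. So unit $i$ lists first the other type and then its own type, each by increasing width. That is, it uses the order of $\tau$ if $c_i=1$, and the order of $\tau+1/2$ modulo 1 if $c_i=0$. Call these rankings of the $n$ units $R_1$ and $R_0$. In Model C$'$ each type lists itself first, and the definitions of $R_0$ and $R_1$ are interchanged.

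{\it Step 1: a weak signal.} Fix a small $\delta>0$, and let $\zeta(s)=\min\{1,\operatorname{dist}(s,\frac12\mathbb Z)/\delta\}$. Let $\PP_0$ refer to the uninformative model. Under $\PP_1$, let the positives have $\tau$ with distribution function $s+\theta\zeta(s)/\sqrt n$, where $\theta$ is a constant. The two populations are at total variation distance $O(n^{-1/2})$. The likelihood ratio of the whole sample has second moment at most $e^{\theta^2/\delta^2}$ under $\PP_0$. Thus, for every event $E$,
\begin{equation}\label{contig}
\PP_1(E)^2\le e^{\theta^2/\delta^2}\,\PP_0(E).
\end{equation}
Put $H=\theta n_0n_1n^{-3/2}$, which has order $\sqrt n$, and let $\mathcal E$ be the event that
$$|Z_k^{R_c}-H\zeta(k/n)|\le\delta H\qquad\text{for all }k\text{ and for }c=0,1.$$
For the order of $\tau$, the sum $Z_k$ is $n_0n_1/n$ times the difference between the empirical distribution functions of $\tau$ in the two classes, evaluated at the order statistic $\tau_{(k)}$. The Dvoretzky--Kiefer--Wolfowitz inequality bounds the $\PP_1$-mean of $\max_k|Z_k/H-\zeta(\tau_{(k)})|$ by $C/\theta$. Also, $\max_k|\tau_{(k)}-k/n|=o_P(1)$. The same applies to the other order, because $\zeta$ has period $1/2$. We choose $\theta$ so large that $\liminf_n\PP_1(\mathcal E)\ge1-\epsilon$. Steps 2 to 4 take place on $\mathcal E$.

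{\it Step 2: the fitted rankings are close to $R_c$.} Fix $c$, number the units according to $R_c$, and write $Z_k=Z_k^{R_c}$. Consider the chosen gROC family of rankings of all $n$ units. It contains $R_c$. Let $V_c$ be the maximum of $V(R)$ over it, and call $R$ {\it nearly optimal} if $V(R)\ge V_c-2$. As $\int_0^1\zeta=1-2\delta$, such an $R$ has $V(R)\ge V(R_c)-2\ge(1-5\delta)H$. Each $Z_k^R$ is a difference of two values $Z_l$, so $|Z_k^R|\le(1+2\delta)H$. Consequently, at most $7\delta n$ indices $1\le k<n$ have $Z_k^R\le2\delta H$.

Suppose that $R$ is of interval type. Its first $k$ units are $(l_k,l_k+k]$, where $l_k$ decreases to zero in steps of at most one. Whenever $\zeta(l_k/n)=1$, we have $Z_k^R=Z_{l_k+k}-Z_{l_k}\le2\delta H$. At most $5\delta n$ integers $l\in[0,n]$ have $\zeta(l/n)<1$. Hence $l_1\le12\delta n$, and each $j>l_1$ satisfies $j-l_1\le R(j)\le j$.

Suppose that $R$ is two-tailed. Its first $k$ units are the complement of an interval $(l_k,l_k']$, where $l_k'$ decreases from $n$ in steps of at most one. Whenever $\zeta(l_k'/n)=1$, we have $Z_k^R=Z_{l_k}-Z_{l_k'}\le2\delta H$. Hence $n-l_{n-1}'\le12\delta n$, and each $j\le l'_{n-1}$ satisfies $j\le R(j)\le j+12\delta n$. In both cases, every nearly optimal $R$ obeys
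\begin{equation}\label{near}
|v_R(j)-v_{R_c}(j)|\le12\delta\qquad\text{whenever }12\delta n<R_c(j)<(1-12\delta)n.
\end{equation}

{\it Step 3: comparisons within a type.} For an isolated unit $i$ of type $c$, the family $\Pi_i$ is obtained by deleting $i$ from the rankings of Step 2. Indeed, deletion preserves both forms of ranking, and $i$ can always be reinserted with a rank adjacent to that of one of its neighbours in $R_c$. The error in \eqref{delete} is $O(H/n)=o(1)$, and $|v_R(i)z_i|\le1/2$. Therefore $|W_i-V_c|\le1$, and $u_i$ comes from a nearly optimal ranking. Apply \eqref{near} to this ranking and to an optimal one. Together with \eqref{SW}, this gives
$$|S_i-V_c+v_{R_c}(i)z_i|\le12\delta+o(1)$$
for $i$ in the range of \eqref{near}. In Model C, type $c$ fills the last $n/2+o_P(n)$ positions of $R_c$. So all but $C\delta n+o_P(n)$ of its units are isolated, lie in that range, and have $-v_{R_c}(i)\ge14\delta/\kappa$. Among them, the positives score above $V_c$ and the negatives score below it. In Model C$'$ the order is the opposite.

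{\it Step 4: comparisons between types.} The rankings $R_0$ and $R_1$ differ by a cyclic shift of $n/2+o_P(n)$ positions. By \eqref{near}, isolated units $i,j$ of different types have $\rho(u_i,u_j)\ge1/2-C\delta-o_P(1)$, and we take $\delta$ so small that $C\delta\le1/4$. These pairs make up a fraction $1/2+o_P(1)$ of all pairs. If $|V_0-V_1|\le3$, all of them satisfy $|W_{ij}|\le5$. Lemma 2 therefore gives $\PP_0(\mathcal E,\,|V_0-V_1|\le3)\to0$. By \eqref{contig}, the same is true under $\PP_1$. When $|V_0-V_1|>3$, every isolated unit of one type scores above every isolated unit of the other.

Thus, on $\mathcal E$ and outside a set of vanishing probability, all but $C\delta n$ units form the four blocks found in the proof of Theorem 2. Choosing $\delta$ small in terms of $\epsilon$ and $\kappa$ proves (b). Then \eqref{contig} proves (a).\fin

\subsection*{Fixed laws and finite dimension}
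\pf{Proof of Theorem 4.} For plain scores, $u_i$ does not depend on $y$, and all the $\Delta_i$ vanish. Put $q_n=\PP\{|W_{IJ}|\le3\}\ge1/n$ and
$$\chi=\one\{S_a(y)>S_b(y)\}+\one\{S_b(y')>S_a(y')\}-1.$$
By \eqref{swap}, $\EE\chi=2\EE\hA-1$. By \eqref{SW} and \eqref{GG}, $\chi=0$ unless $|W_{ab}(y)|\le3$. Similarly, the exchange cannot alter the order of $S_i$ and $S_j$ when $|W_{ij}(y)|>3$, so $\EE|\hA(y')-\hA(y)|\le Cq_n$. With $\psi=\hA-1/2$, property \eqref{swap} gives $2\EE[\psi\hA]\le\EE[\psi(1+\chi)]+Cq_n$. Therefore
\begin{equation}\label{qn}
|\EE\hA-1/2|+\EE(\hA-1/2)^2\le Cq_n.
\end{equation}
We use H\"oglund's Berry--Esseen bound for sampling without replacement \cite{hoglund}. If $v\neq0$ sums to zero, the Kolmogorov distance from the law of $\ip vy$ to the centred normal law with variance $\bar y(1-\bar y)\|v\|^2$ is at most $C\sum_j|v(j)|^3/\|v\|^3$, where $\|\cdot\|$ is the Euclidean norm. Hence, given the trajectories,
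\begin{equation}\label{be}
\PP\{|W_{ij}|\le3\}\le C\min(1,\|u_i-u_j\|^{-1}).
\end{equation}

{\it Part (a).} Let $\mu$ be the common law, and let $F_f$ be the distribution function of $d(f,g)$ for $g\sim\mu$. By the Glivenko--Cantelli theorem and the law of large numbers,
$$n^{-1}\|u_1-u_2\|^2\longrightarrow\int\{F_{f_1}(d(f_1,g))-F_{f_2}(d(f_2,g))\}^2d\mu(g)\quad\text{almost surely.}$$
The standing assumption makes $\mu$ atomless, so $f_1$ and $f_2$ are almost surely distinct points of its support. As $g\to f_1$, the first term in the braces tends to zero, while the second stays bounded away from zero. The limit is thus positive. By \eqref{be} and dominated convergence, $q_n\to0$, and \eqref{qn} applies.

{\it Part (b).} Stone's cone lemma \cite{stone} (see also \cite[Chapters 5 and 11]{dgl}) provides a constant $\gamma\ge1$, depending only on $D$, with the following property. In a finite subset of $\mathbb R^D$ without tied distances, each point is among the $k$ nearest neighbours of at most $\gamma k$ other points. We claim that, for every $i$ and every $s\ge1$, the set $A=\{j:\|u_i-u_j\|\le s\}$ satisfies
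\begin{equation}\label{count}
|A|\le18\gamma(sn)^{2/3}.
\end{equation}
Let $r_j$ be the vector of distance ranks from $f_j$, with $r_j(j)=0$. For $j\in A$, we have $\|r_i-r_j\|\le n(s+1)\le2sn$. From now on restrict these vectors to $A$, and let $\alpha_j(l)\in\{0,\dots,|A|-1\}$ be the corresponding ranks within $A$. The difference $r_j-\alpha_j$ is a non-decreasing function of $\alpha_j$. Write $\uparrow$ for increasing rearrangement. Expanding $r_j=\alpha_j+(r_j-\alpha_j)$ and using the rearrangement inequality,
$$\|r_i-r_j\|^2\ge2\{\ip{r_i^\uparrow}{r_j^\uparrow}-\ip{r_i}{r_j}\}
\ge2\{\ip{\alpha_i^\uparrow}{\alpha_j^\uparrow}-\ip{\alpha_i}{\alpha_j}\}=\|\alpha_i-\alpha_j\|^2.$$
Let $k=\lfloor|A|/(6\gamma)\rfloor$. We may assume $k\ge1$. By Stone's lemma, each $l\in A$ has $\alpha_j(l)\le2k$ for at most $2\gamma k+1\le|A|/2$ units $j\in A$. Summing over the $k$ units $l$ with $\alpha_i(l)<k$ gives $\sum_{j\in A}\|\alpha_i-\alpha_j\|^2\ge k^3|A|/2$. Thus $k^3\le8(sn)^2$, which implies \eqref{count}. Finally, by \eqref{be},
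$$q_n\le C\int_1^\infty\PP\{\|u_I-u_J\|\le s\}\,\frac{ds}{s^2}\le C\gamma n^{-1/3}\int_1^\infty s^{-4/3}ds,$$
and \eqref{qn} gives (b).

{\it Part (c).} The law is atomless on a line, so there are no ties. A {\it $k$-cell} is a set of values that share their first $k$ digits. If two values first differ at digit $k$, their absolute difference lies in $[\frac23 4^{-k},\frac43 4^{-k}]$. These intervals are disjoint for different $k$. So each unit ranks its own $k$-cell first. Moreover, two units in the same $k$-cell rank the units outside it identically, because the outside units that split off at a given digit all lie on the same side of the cell.

We discard two events of probability $O(1/n)$. The first is that some 2-cell contains fewer than $n/5$ or more than $3n/10$ units. The second is that $|S_i-W_i|>1/50$ for some $i\in\{a,b\}$, at $y$ or at $y'$. Its probability is bounded using \eqref{SW}, \eqref{swap} and $\EE W_I^2\le Cn$.

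If $i$ and $j$ lie in different 2-cells, the $\lfloor n/10\rfloor$ nearest neighbours of $i$ have rank at least $n/5$ for $j$. Then $\|u_i-u_j\|^2\ge\lfloor n/10\rfloor/100$, and by \eqref{be} such pairs contribute $O(n^{-1/2})$ to $\EE\chi$. If $a$ and $b$ lie in the same 2-cell, then $u_a(b),u_b(a)\ge1/5$. With $X=\sum_{l\ne a,b}\{u_a(l)-u_b(l)\}y_l$, we have
$$W_{ab}(y)=X-u_b(a),\qquad W_{ba}(y')=-X-u_a(b).$$
So $\chi\le0$ for these pairs, and $\chi=-1$ if $|X|\le1/10$.

Choose $k\ge2$ with $n^{-1/3}/40<2^{-k}\le n^{-1/3}/20$. The probabilities in this paragraph are computed before discarding the two events. The pair $(a,b)$ is independent of the trajectories, so it lies in a common $k$-cell with probability $2^{-k}$. Given this, Markov's inequality shows that the number $\ell$ of other units in the cell is at most $n^{2/3}/10$ with probability at least $1/2$. The sum $X$ has at most $\ell$ non-zero coefficients. Each of them, and also their total $u_b(a)-u_a(b)$, is at most $\ell/n$ in absolute value. Given the trajectories and $(a,b)$, the other positives form a simple random sample. Thus, for such $\ell$ and large $n$, the conditional mean of $X^2$ is at most $(\ell^2+\ell^3)/n^2\le1/500$. Hence $|X|\le1/10$ with conditional probability at least $4/5$. Altogether,
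$$2\EE\hA-1=\EE\chi\le-\frac25\,2^{-k}+O(n^{-1/2})\le-\frac{n^{-1/3}}{100}+O(n^{-1/2}).$$
\fin

\end{document}
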